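\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Thm}{Theorem}
\newtheorem{Cor}{Corollary}
\newtheorem{Df}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\shap}{\nu_{\mathrm{shap}}}
\newcommand{\loo}{\nu_{\mathrm{loo}}}
\newcommand{\val}{\mathrm{val}}

\title{Signs vs.\ Formulas: Do We Have to Compute $K$NN-Shapley Values\\ to Prove That They Preserve Order?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A data importance score is order-preserving if the higher-scored of two training points is, on average, the better one to add to a random dataset. The main theorem of Jia \textit{et al.}~\cite{main} compares the Shapley value and the leave-one-out value in this respect for $K$-nearest neighbor ($K$NN) classifiers. Its proof rests on an exact recursion for the Shapley values.

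\textit{Is that computation needed?} We show that it is not. For a fixed pair of points, the gain from adding one rather than the other never changes sign as the underlying dataset varies. The Shapley difference, the leave-one-out difference and the expected gain are three averages of this gain, so they share its sign. The resulting proof starts from the definitions and uses no counting. It also determines exactly when the required inequality is strict, which corrects two overstatements in the printed theorem.
\end{abstract}

\section{Introduction}

Two common ways to score a training point are the leave-one-out (LOO) value and the Shapley value~\cite{shapley,towards,ghorbani}. Jia \textit{et al.}~\cite[Theorem~2]{main} gave a theoretical reason to prefer the second. For $K$NN, Shapley scores predict the relative usefulness of points anywhere in the training set, whereas LOO scores are informative only near the validation point. We ask two questions about this result.

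\paragraph{Q1: Formulas vs.\ signs?}
The proof in~\cite{main}, the only one we know of, treats three quantities separately. The expected gain is handled by a case analysis, and the LOO value by an explicit formula. For the Shapley value, the proof imports a recursion from~\cite{efficient}, whose derivation evaluates a double binomial sum. It then telescopes the recursion, sums by parts, and optimizes over the labels of the intermediate points. Yet the conclusion concerns only signs. \textit{Can all three signs be obtained at once?}

\paragraph{Q2: Which pairs?}
The strict inequalities in that proof are established for pairs in which exactly one point carries the validation label. The statement concerns all pairs. \textit{What happens for the others?}

\paragraph{Technical Contributions.}
\begin{itemize}
\item We derive the order-preservation theorem from one identity about the $K$th nearest neighbor (Appendix~\ref{app:main}). The recursion, the binomial sum, the summation by parts and the optimization over labels all disappear. No outside result is invoked.
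\item We cover every pair, under the hypothesis of~\cite{main}. Read literally, the printed theorem is false in two respects (Section~\ref{sec:examples}). Theorem~\ref{thm:main} gives necessary and sufficient conditions, so it contains every true instance of the printed claim. Corollary~\ref{cor:sample} gives the Shapley claim with no exceptional pairs when the training set is sampled from a continuous data distribution.
\end{itemize}

\section{Background: Data Importance for Nearest Neighbors}

Let $D=\{z_1,\dots,z_N\}$, $N\ge2$, be a training set of feature-label pairs. Let $U(S)$ be the performance of the model trained on a set $S$.

\subsection{Leave-One-Out and Shapley Values}

The two importance measures are
\begin{align}
\loo(z)&=U(D)-U(D\setminus\{z\}),\label{eq:loo}\\
\shap(z)&=\sum_{S\subseteq D\setminus\{z\}}w_{|S|}\,\big[U(S\cup\{z\})-U(S)\big],
\qquad w_k=\frac{k!\,(N-1-k)!}{N!}.\label{eq:shap}
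\end{align}
The main proof uses only that the weights $w_k$ are positive.

\subsection{The $K$NN Utility}

Fix $K\ge1$ and a validation point $(x_\val,y_\val)$. For $z=(x,y)$ put
\[
\rho(z)=d(x,x_\val),\qquad a(z)=\mathbf{1}[y=y_\val],
\]
and abbreviate $a_m=a(z_m)$. The points of $D$ are numbered by nondecreasing $\rho$, and any further points receive the indices $N+1,N+2,\dots$. Points with different indices count as distinct. We write $z\prec z'$ if $z$ is nearer to $x_\val$ than $z'$, with ties broken by index, and $\min(z,z')$ for the nearer of the two. The $K$NN utility of~\cite{efficient,main} is
\begin{equation}\label{eq:U}
U(S)=\frac1K\sum_{z\in\mathcal N(S)}a(z),
\end{equation}
where $\mathcal N(S)$ consists of the $\min\{K,|S|\}$ nearest points of $S$.

\paragraph{Exact Computation.}
Jia \textit{et al.}~\cite{efficient} proved for this utility that
\[
\shap(z_i)-\shap(z_{i+1})=\frac{a_i-a_{i+1}}{K}\cdot\frac{\min\{K,i\}}{i}.
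\]
This is the recursion that we avoid. Exact formulas for other nearest neighbor utilities appear in~\cite{bax,note,lyu}. These works all use the fact that a new point can displace only the $K$th neighbor, and so do we. In particular, our identity~\eqref{eq:slot} condenses the three cases that~\cite[Appendix~A]{main} considers for the random dataset.

\paragraph{Comparing Two Players.}
In game theory, one player is called at least as \emph{desirable} as another if it contributes at least as much to every coalition containing neither. The notion goes back to Isbell~\cite{isbell}. It is classical that the Shapley value respects it; see Freixas~\cite{freixas} for related results on when different values rank players alike. The difference formula~\eqref{eq:diff} behind this fact is also known~\cite{towards,efficient}, and we reprove it. Our contribution is to connect these ideas: under~\eqref{eq:U} any two points are comparable, in the same direction on subsets of $D$ as on fresh data.

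\section{Theoretical Comparison of the Two Values}

For $i<j$ and a finite set $S$ containing neither $z_i$ nor $z_j$, define the \emph{gain}
\[
\Delta(S)=U(S\cup\{z_i\})-U(S\cup\{z_j\}).
\]

\subsection{Metric 1: Order-Preservation}

In this subsection $U$ is the utility~\eqref{eq:U}.

\begin{Df}[\cite{main}]\label{df:op}
Let $T$ be a random set of further points. A measure $\nu$ that gives $z_i$ and $z_j$ different scores is \emph{order-preserving} at this pair if
\[
\big(\nu(z_i)-\nu(z_j)\big)\cdot\E\,\Delta(T)>0.
\]
\end{Df}

The definition in~\cite{main} leaves the law of $T$ open, but the proof there treats $T$ as an independent sample from the data distribution $\D$. Accordingly, let $T$ consist of $n\ge0$ independent draws from $\D$, and let $Z$ denote one such draw. Other laws are discussed below. The hypothesis of~\cite{main} is that, for some $\delta>0$,
\begin{equation}\label{eq:tail}
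P\big(\rho(Z)\ge\rho(z_m)\big)>\delta\qquad\text{for }m=1,\dots,N.
\end{equation}
Its printed conclusion is that $\shap$ is order-preserving at all pairs, and that $\loo$ is so only when $\max\{i,j\}\le K$. To give the exact statement, we name the pairs that $T$ cannot tell apart.

\begin{Df}
A pair $z_i,z_j$ with $i<j$ is \emph{degenerate} if $a_i=a_j$ and, in addition, either $n<K$ or $P\big(z_i\prec Z\prec z_j,\ a(Z)\ne a_i\big)=0$.
\end{Df}

\begin{Thm}[Exact form of {\cite[Theorem~2]{main}}]\label{thm:main}
Assume~\eqref{eq:tail}, and consider pairs $z_i,z_j\in D$ with $i<j$.
\begin{enumerate}
\item[(a)] $\shap$ is order-preserving at every nondegenerate pair with different scores. These include all pairs with $a_i\ne a_j$.
\item[(b)] $\loo$ is order-preserving at every nondegenerate pair with different scores. However, its two scores differ if and only if $i\le K$ and $a_i\ne a_{\min\{j,K+1\}}$.
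\item[(c)] At a degenerate pair $\E\,\Delta(T)=0$, so no importance measure at all is order-preserving there.
\end{enumerate}
\end{Thm}

The exception in (a) does not arise when the training set itself comes from a continuous $\D$.

\begin{Cor}\label{cor:sample}
Suppose that $n\ge K$, that $\rho(Z)$ has no atoms, and that $D$ is a sorted i.i.d.\ sample from $\D$, independent of $T$. For almost every $D$, the value $\shap$ is order-preserving at all pairs with different scores.
\end{Cor}

The proofs are in Appendices~\ref{app:main} and~\ref{app:cor}. To see the contrast between the two values, take a point that carries the validation label and one that does not. The Shapley value orders them correctly wherever they lie. The LOO value is guaranteed to do so exactly when $j\le K+1$, which includes the range $j\le K$ of~\cite{main}. For larger $j$ it gives a tie whenever $i>K$ or $a_{K+1}=a_i$.

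\paragraph{Other Settings.}
Steps 1 and 2 of the proof do not use the law of $T$. Thus, for \emph{any} finite random set of further points, each of the two values is order-preserving whenever its scores differ and $\E\,\Delta(T)\ne0$. Part (a) also holds for any positive weights in~\eqref{eq:shap}, such as those of the Banzhaf value. Finally, both factors in Definition~\ref{df:op} are linear in $U$. Hence order-preservation passes to several validation points whenever it holds in the same direction for each of them, as noted in~\cite{main}.

\subsection{Metric 2: Distinguishability Under Privacy}

The second result of~\cite{main} concerns the size of $\Delta$ instead of its sign. We include it for completeness. The argument, given in Appendix~\ref{app:dp}, is that of~\cite{main} without its appeal to group privacy.

Call an algorithm $\A$ \emph{$(\epsilon_k,\delta_k)$-private on $k$ points} if $P[\A(S)\in R]\le e^{\epsilon_k}P[\A(S')\in R]+\delta_k$ for every event $R$ and all $k$-point sets $S,S'$ that differ in one point.

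\begin{Thm}[Cf.\ {\cite[Theorem~3]{main}}]\label{thm:dp}
Let $\A$ be $(\epsilon_k,\delta_k)$-private on $k$ points for each $k$. Let $-U(S)$ be the expected average validation loss of $\A(S)$, for a loss with values in $[0,1]$. Put $\gamma_k=e^{\epsilon_k}-1+\delta_k$. Then, for all $i<j$,
\[
|\loo(z_i)-\loo(z_j)|\le\gamma_{N-1},\qquad
|\shap(z_i)-\shap(z_j)|\le\frac1{N-1}\sum_{k=1}^{N-1}\gamma_k .
\]
\end{Thm}

For every group size $c\ge1$, the number $\gamma_k$ is at most the quantity $e^{c\epsilon_k}-1+ce^{c\epsilon_k}\delta_k$ used in~\cite{main}. The proof there also bounds differences of scores, although the statement is printed for the largest score. The printed form follows whenever some score is at most zero. It is false without such a normalization, as we show next.

\section{Examples: Why the Corrections Are Necessary}\label{sec:examples}

In the first two examples $K=1$, and $D$ has three points at distances $1,2,3$. A fresh point has distance uniform on $[0,4]$ and label $y_\val$, so~\eqref{eq:tail} holds with $\delta=1/5$.

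\paragraph{Degenerate Pairs Must Be Excluded.}
Let $(a_1,a_2,a_3)=(1,0,1)$. The Shapley scores are $(5/6,-1/6,1/3)$, but $U(T\cup\{z_1\})=U(T\cup\{z_3\})=1$ always. So $z_1$ and $z_3$ have different scores, and the product in Definition~\ref{df:op} is zero.

\paragraph{LOO Can Succeed Beyond the $K$ Nearest Points.}
Let $(a_1,a_2,a_3)=(1,0,0)$. The LOO scores are $(1,0,0)$, and the pair $z_1,z_3$ has $\E\,\Delta(T)=4^{-n}>0$. So LOO is order-preserving at a pair with $\max\{i,j\}>K$. By Theorem~\ref{thm:main}(b), the printed necessary condition becomes true when $\max$ is replaced by $\min$.

\paragraph{Privacy Bounds Only Differences.}
Let $\A$ look only at $|S|$, returning a model of loss $0$ if $|S|=N$ and of loss $1$ otherwise. It is $(0,0)$-private at every size. Yet every LOO score is $1$ and every Shapley score is $1/N$.

\section{Conclusion}

For a $K$NN classifier and one validation point, one of any two training points is at least as useful as the other on every dataset. Order-preservation follows from this fact without computing any score. The Shapley value detects the difference if any subset of the remaining training points exhibits it, whereas LOO examines a single subset.

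\begin{thebibliography}{10}

\bibitem{bax}
E.~Bax.
Computing a data dividend.
arXiv:1905.01805, 2019.

\bibitem{freixas}
J.~Freixas.
On ordinal equivalence of the Shapley and Banzhaf values for cooperative games.
\emph{International Journal of Game Theory}, 39(4):513--527, 2010.

\bibitem{ghorbani}
A.~Ghorbani and J.~Zou.
Data Shapley: Equitable valuation of data for machine learning.
In \emph{ICML}, 2019.

\bibitem{isbell}
J.~R.~Isbell.
A class of simple games.
\emph{Duke Mathematical Journal}, 25:423--439, 1958.

\bibitem{efficient}
R.~Jia, D.~Dao, B.~Wang, F.~A.~Hubis, N.~M.~G\"urel, B.~Li, C.~Zhang, C.~J.~Spanos, and D.~Song.
Efficient task-specific data valuation for nearest neighbor algorithms.
\emph{PVLDB}, 12(11), 2019. arXiv:1908.08619.

\bibitem{towards}
R.~Jia, D.~Dao, B.~Wang, F.~A.~Hubis, N.~Hynes, N.~M.~G\"urel, B.~Li, C.~Zhang, D.~Song, and C.~J.~Spanos.
Towards efficient data valuation based on the Shapley value.
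In \emph{AISTATS}, 2019.

\bibitem{main}
R.~Jia, F.~Wu, X.~Sun, J.~Xu, D.~Dao, B.~Kailkhura, C.~Zhang, B.~Li, and D.~Song.
Scalability vs.\ utility: Do we have to sacrifice one for the other in data importance quantification?
In \emph{CVPR}, 2021. arXiv:1911.07128.

\bibitem{lyu}
Z.~Lyu and L.~Peng.
Exact and certified Data Shapley for weighted nearest neighbor regression.
arXiv:2607.11956, 2026.

\bibitem{shapley}
L.~S.~Shapley.
A value for $n$-person games.
In \emph{Contributions to the Theory of Games II}, pages 307--317. Princeton University Press, 1953.

\bibitem{note}
J.~T.~Wang and R.~Jia.
A note on ``Efficient task-specific data valuation for nearest neighbor algorithms''.
arXiv:2304.04258, 2023.

\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Fix $i<j$, and put $\sigma=2a_i-1\in\{-1,1\}$ and $D'=D\setminus\{z_i,z_j\}$.

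\medskip\noindent
\textbf{Step 1: the gain has one sign.}
Let $s=s(S)$ be the $K$th nearest point of $S$. If $|S|<K$, let $s=\infty$, a symbol placed after all points. For $z\notin S$, the set $\mathcal N(S\cup\{z\})$ consists of the points of $S$ that precede $s$, together with $\min(z,s)$. Therefore
\begin{equation}\label{eq:slot}
K\,\Delta(S)=a\big(\min(z_i,s)\big)-a\big(\min(z_j,s)\big).
\end{equation}
If $s\prec z_i$, the two terms cancel. Otherwise the first is $a_i$, and the second is $a_i$ or $1-a_i$. Hence
\begin{equation}\label{eq:sign}
\Delta(S)=\frac{\sigma}{K}\,\mathbf 1\big[s(S)\in W\big],
\qquad W=\big\{s\succ z_i:\ a\big(\min(z_j,s)\big)\ne a_i\big\}.
\end{equation}

\medskip\noindent
\textbf{Step 2: the score differences inherit that sign.}
By~\eqref{eq:loo}, $\loo(z_i)-\loo(z_j)=\Delta(D')$. In~\eqref{eq:shap}, the coefficient of $U(A)$ is $w_{|A|-1}$ if $z\in A$, and $-w_{|A|}$ otherwise. So the sets $A$ containing both or neither of $z_i,z_j$ cancel in the difference, leaving
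\begin{equation}\label{eq:diff}
\shap(z_i)-\shap(z_j)=\sum_{S\subseteq D'}\big(w_{|S|}+w_{|S|+1}\big)\,\Delta(S).
\end{equation}
By~\eqref{eq:sign}, both score differences and $\E\,\Delta(T)$ are nonnegative multiples of $\sigma$. Thus the product in Definition~\ref{df:op} is positive as soon as neither factor is zero.

\medskip\noindent
\textbf{Step 3: when the factors are nonzero.}

\emph{The expected gain.}
By~\eqref{eq:sign}, it is nonzero exactly when $P(s(T)\in W)>0$. If $a_i\ne a_j$, then $W$ contains every $s\succ z_j$, including $\infty$. By~\eqref{eq:tail}, all of $T$ lies beyond $z_j$ with probability at least $\delta^n>0$, and then $s(T)\in W$. If $a_i=a_j$, then $W=\{s: z_i\prec s\prec z_j,\ a(s)\ne a_i\}$. For $n<K$ we have $s(T)=\infty\notin W$. For $n\ge K$ the point $s(T)$ is one of the draws, so
\[
P(Z\in W)^n\le P\big(s(T)\in W\big)\le n\,P(Z\in W).
\]
Hence $\E\,\Delta(T)=0$ exactly at degenerate pairs. This proves (c) and the first sentences of (a) and (b).

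\emph{The Shapley difference.}
If $a_i\ne a_j$, then $\Delta(\emptyset)=(a_i-a_j)/K\ne0$, so the sum~\eqref{eq:diff} is nonzero. This completes (a).

\emph{The LOO difference.}
If $i>K$, then $s(D')=z_K\prec z_i$, so $\Delta(D')=0$. If $i\le K$, then $s(D')=z_{K+1}$ when $j>K+1$, and $s(D')\succ z_j$ when $j\le K+1$. In both cases~\eqref{eq:slot} gives $K\Delta(D')=a_i-a_{\min\{j,K+1\}}$. This completes (b).
\end{proof}

\section{Proof of Corollary~\ref{cor:sample}}\label{app:cor}

\begin{proof}
Almost surely, every $(\rho(z_m),a_m)$ lies in the support of the law of $(\rho(Z),a(Z))$ on $\mathbb R\times\{0,1\}$. As $\rho(Z)$ has no atoms, the distances $\rho(z_m)$ are also almost surely distinct and below the essential supremum of $\rho(Z)$. In particular, \eqref{eq:tail} holds for some $\delta>0$.

Suppose that $a_i=a_j$ and the Shapley scores differ. By~\eqref{eq:sign} and~\eqref{eq:diff}, some $z_m$ lies in $W$, that is, $i<m<j$ and $a_m\ne a_i$. The open set $\big(\rho(z_i),\rho(z_j)\big)\times\{a_m\}$ then meets the support, so it has positive probability. The pair is therefore nondegenerate, and Theorem~\ref{thm:main}(a) applies to every pair with different scores.
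\end{proof}

\section{Proof of Theorem~\ref{thm:dp}}\label{app:dp}

\begin{proof}
For $S\subseteq D'$, the sets $S\cup\{z_i\}$ and $S\cup\{z_j\}$ have size $k=|S|+1$ and differ in one point. By privacy, the probabilities that the two trained models have loss above $t$ at a given validation point differ by at most $\gamma_k$. Integrating over $t\in[0,1]$ and averaging over the validation points gives $|\Delta(S)|\le\gamma_{|S|+1}$.

The two identities in Step 2 of Appendix~\ref{app:main} hold for every utility. The first gives the LOO bound. The Shapley bound follows from~\eqref{eq:diff}, in which the sets of each size $m=0,\dots,N-2$ have total weight
\[
\binom{N-2}{m}(w_m+w_{m+1})=\binom{N-2}{m}\frac{m!\,(N-2-m)!}{(N-1)!}=\frac1{N-1}.\qedhere
\]
\end{proof}

\end{document}
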